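# On the nonconvergence of Jacobi-type algorithms with disjoint working sets for singly linearly-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider exact block minimization, without a proximal term, under one linear constraint and bounds. For every $n\ge3$ we construct one smooth nonconvex function on the simplex of $\mathbb R^n$ that defeats every prefixed sequence of partitions of the variables into at least two blocks. From a starting point that depends on the sequence, all subproblems have unique solutions and the Jacobi iteration is monotone, yet no limit point is stationary. This includes every prefixed Gauss–Seidel order, even with working sets of $n-1$ variables. For $n\ge4$, two large overlapping sets per iteration restore convergence. For convex objectives we characterize the convergent cyclic Gauss–Seidel orders that cover all pairs. The lexicographic order of the pairs already fails in four variables.

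**Keywords** Decomposition method · Jacobi-type iteration · Working set selection · Counterexample

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathcal F=\{x\in\mathbb R^n:\ a^Tx=b,\ l\le x\le u\},\tag{1}$$

where $f$ is continuously differentiable on $\mathbb R^n$, the bounds are finite, $\mathcal F\neq\emptyset$, and $a_i\ne0$ for all $i$. Support vector machine training and optimization over the simplex have this form.

A decomposition method for (1) solves subproblems in subsets of the variables, called working sets. When the feasible set is a Cartesian product of closed convex sets, the limits of this approach are well understood. Powell [11] showed that cyclic exact minimization over three blocks can have nonstationary limit points. Grippo and Sciandrone [5] proved that this cannot happen with two blocks, or with a pseudoconvex objective that has compact level sets. In the convex examples of Bolte and Pauwels [2], the Gauss–Seidel iterates do not converge, but their limit points are optimal.

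The equality constraint in (1) destroys the product structure. Convergent methods use, among other devices, a proximal term [7], working sets that depend on the iterate [3, 8], or random working sets [10]. In particular, the method of [7] combines a proximal term with a working set selection condition (WSS). Essentially, WSS asks that each pair of indices enter the working set within a bounded number of iterations.

The Jacobi-type algorithm `CoJac` of Liuzzi, Palagi and Piacentini [6] needs none of these devices. It examines a whole family of working sets at each iteration. The sets may overlap, and every pair of indices must lie in one of them. This is the pairwise inclusion property (PIP). The authors remark that their proof does not extend to WSS. This leaves open whether the subproblems can be spread over several iterations, or whether overlap can be replaced by partitions that change with time.

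We prove that neither is possible with one proper working set, or with disjoint proper working sets, per iteration. Theorem 4.2 covers every prefixed choice, periodic or not, with blocks of any size below $n$. A single nonconvex function serves for all these choices, and only the starting point changes. Thus no prefixed order gives an analogue for (1) of the two-block theorem of [5]. Powell's examples, the closest earlier results known to us, concern one particular order.

Two ideas in the construction have antecedents. A violation of optimality that moves so as to avoid a cyclic order occurs in the Jacobi eigenvalue method [4]. Storing instructions in the digits of an initial condition is a familiar device in dynamical systems; see, e.g., [9].

Sections 2 and 3 give the definitions and the algorithm. Section 4 contains the main result. Section 5 shows that neither disjointness nor nonconvexity can be dropped from it, and treats convex objectives. The longer proofs are in Appendix A.

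## 2 Notation and definitions

Let $N=\{1,\dots,n\}$. We write $e_i$ for the coordinate vectors, $e$ for their sum, and $\Delta=\{x\ge0: e^Tx=1\}$. For $x\in\mathcal F$ and $W\subseteq N$, let

$$\mathcal F_W(x)=\{y\in\mathcal F:\ y_i=x_i\text{ for all }i\notin W\}.$$

**Definition 2.1** (*Stationarity*) A point $x\in\mathcal F$ is $W$-stationary if $\nabla f(x)^T(y-x)\ge0$ for all $y\in\mathcal F_W(x)$. It is stationary if it is $N$-stationary.

A point is stationary if and only if it is $W$-stationary for every pair $W$ [6, Proposition 6.1]. We also need the following version of [6, Proposition 4.1].

**Lemma 2.2** *If feasible points $x^k$ converge to $\bar x$ and $f(x^k)-\min_{\mathcal F_W(x^k)}f\to0$, then $\bar x$ is $W$-stationary.*

*Proof* Otherwise some $d$ supported in $W$ satisfies $a^Td=0$, $f(\bar x+d)<f(\bar x)$, and $l_i<\bar x_i+d_i<u_i$ whenever $d_i\ne0$. Then $x^k+d\in\mathcal F_W(x^k)$ for large $k$, a contradiction. □

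**Definition 2.3** (*Schedule*) A schedule is a sequence $\pi_1,\pi_2,\dots$ of partitions of $N$. It is proper if every $\pi_k$ has at least two blocks.

**Definition 2.4** (*Escape*) An escape from a schedule is a pair of index sequences $(p_k)_{k\ge0}$, $(q_k)_{k\ge0}$ such that, for every $k\ge1$, one block of $\pi_k$ contains $p_{k-1},p_k$ and a different block contains $q_{k-1},q_k$. It is *separated* if no index occurs in both sequences.

## 3 A Jacobi algorithm with disjoint working sets

We consider the classical nonlinear Jacobi iteration [1], with a partition that may change at every step.

> **Partitioned Jacobi (`ParJac`) Algorithm**
>
> **Data.** A point $x^0\in\mathcal F$ and a schedule $(\pi_k)$.
>
> **For** $k=1,2,\dots$
>
> 1. For each $W\in\pi_k$, compute a global minimizer $y^{k,W}$ of $f$ on $\mathcal F_W(x^{k-1})$.
> 2. Set $x^k_i=y^{k,W}_i$ for all $W\in\pi_k$ and $i\in W$.
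>
> **End For**

The iterates are feasible, and a variable that forms a block by itself does not change. Hence the Gauss–Seidel method with working sets $W_1,W_2,\dots$ is the case in which $\pi_k$ consists of $W_k$ and singletons.

`CoJac` computes a trial point in each set $\mathcal F_W(x^{k-1})$ by a line search. It then accepts any feasible point that is at least as good as all trial points. A run of `ParJac` passes this test, whatever the search directions, if

$$f(x^k)\le\min_{W\in\pi_k}f(y^{k,W})\qquad\text{for all }k.\tag{2}$$

Our example satisfies (2). It exploits neither inaccurate solutions nor ties between minimizers.

## 4 Nonconvergence results

We start with the combinatorial reason for the failure.

**Proposition 4.1** *Every proper schedule has an escape.*

*Proof* Let $\Gamma_k$ be the graph on $N$ whose edges are the final pairs $\{p_k,q_k\}$ of sequences that satisfy Definition 2.4 up to time $k$. Let $\Gamma_0$ be complete.

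Suppose that $\Gamma_{k-1}$ is connected. Call two distinct blocks of $\pi_k$ adjacent if an edge of $\Gamma_{k-1}$ joins them. The blocks then form a connected graph with at least two vertices. Since $\Gamma_k$ contains every edge between adjacent blocks, it is connected too.

Thus there are admissible sequences of every finite length, and König's lemma gives an infinite one. □

**Theorem 4.2** *For every $n\ge3$ there is a function $f\in C^\infty(\mathbb R^n)$ with the following property. For every proper schedule there is a point $x^0\in\Delta$ from which* `ParJac`*, applied to $f$ on $\mathcal F=\Delta$, behaves as follows:*

- (i) *every subproblem has a unique global minimizer;*
- (ii) *condition (2) holds;*
- (iii) *$f(x^k)>\min_\Delta f+1/4$ for all $k$, and no limit point of $\{x^k\}$ is stationary.*

*Proof* See Appendix A. □

In the example, two masses close to $3/4$ and $1/4$ move so that they never share a block, although merging them would decrease $f$. Ever smaller pieces of the second mass are handed to the first. The digits of the first mass tell the function which moves to reward, and each transfer exposes the next digit.

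The starting point has to depend on the schedule. Given $f$ and $x^0$, always updating the pair that gives the largest decrease produces a proper schedule and a run whose limit points are stationary [6, Proposition 4.2].

Call a family of working sets *disconnected* if $N$ splits into two nonempty parts such that no working set meets both. Examples are a single proper set, pairwise disjoint proper sets, and any family of at most $n-2$ pairs.

**Corollary 4.3** *Let $f$ be as in Theorem 4.2. For every prefixed sequence of disconnected families,* `CoJac` *with the $k$th family at iteration $k$ has an admissible run on $\Delta$ without stationary limit points. In particular, no prefixed sequence of proper working sets, used one at a time, can replace PIP in [6, Proposition 4.2].*

*Proof* Let $\pi_k$ be the finest partition whose blocks contain the sets of the $k$th family. It has at least two blocks. Every trial point lies in $\mathcal F_W(x^{k-1})$ for some $W\in\pi_k$, so the run in Theorem 4.2 is admissible by (2). □

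## 5 Overlap and convexity

### 5.1 Two overlapping working sets

With exact minimization, overlap can give convergence even if PIP fails at every iteration. The argument adapts the two-block proof of [5].

**Proposition 5.1** *Let $\mathcal W^1,\mathcal W^2,\dots$ be nonempty families such that $\{W\}\cup\mathcal W^{k+1}$ satisfies PIP for every $k$ and every $W\in\mathcal W^k$. Let $x^k$ minimize $f$ on $\bigcup_{W\in\mathcal W^k}\mathcal F_W(x^{k-1})$. Then every limit point is stationary.*

*Proof* The values $f(x^k)$ are nonincreasing and converge. For the set $W$ used at iteration $k$, the point $x^k$ minimizes $f$ on $\mathcal F_W(x^k)$. For $V\in\mathcal W^{k+1}$,

$$0\le f(x^k)-\min_{\mathcal F_V(x^k)}f\le f(x^k)-f(x^{k+1})\to0.$$

Given a convergent subsequence, refine it so that $W$ and $\mathcal W^{k+1}$ are constant. By Lemma 2.2 and PIP, its limit is stationary for every pair. □

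For $n\ge4$, split $N$ into four nonempty sets $X_1,\dots,X_4$, and alternate between the families

$$\{N\setminus X_1,\ N\setminus X_2\}\quad\text{and}\quad\{N\setminus X_3,\ N\setminus X_4\}.$$

Neither family satisfies PIP. Any three of the four sets do, since a pair meets at most two of the $X_i$. Thus two proper subproblems per iteration can guarantee stationarity with a prefixed choice, whereas one cannot.

### 5.2 Convex objectives

Consider the Gauss–Seidel method with a finite list of working sets, repeated cyclically. Call the list *safe* if every limit point is optimal for every problem (1) with convex $f$, every starting point, and every choice of minimizers.

**Theorem 5.2** *A list satisfying PIP is safe if and only if its cyclic schedule has no separated escape. If it has one, there are an integer $b$, a convex $f\in C^\infty(\mathbb R^n)$, and a starting point in $\mathcal F=\{x\in[0,1]^n:e^Tx=b\}$ such that every subproblem has a unique minimizer and $f(x^k)\ge\min_{\mathcal F}f+1$ for all $k$.*

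*Proof* See Appendix A. □

The lexicographic list $\{1,2\},\{1,3\},\dots,\{n-1,n\}$ is the order of [7] recalled in [6, Sect. 6]. Without the proximal term, it fails even for convex objectives.

**Corollary 5.3** *For $n\ge4$ the lexicographic list is not safe. For every $n\ge2$ there is a safe list of $2^n-n-1$ pairs.*

*Proof* Keep $p_k\in\{1,3\}$ and $q_k\in\{2,4\}$, starting from $(1,4)$. Switch $p_k$ whenever $\{1,3\}$ is used, and switch $q_k$ whenever $\{2,4\}$ is used. The state is $(1,4)$ or $(3,2)$ when $\{1,2\}$ and $\{3,4\}$ are used. It is $(3,4)$ or $(1,2)$ when $\{1,4\}$ and $\{2,3\}$ are used. This is a separated escape.

For the second claim, let $H_2=(\{1,2\})$ and

$$H_n=(H_{n-1},\ \{1,n\},\dots,\{n-1,n\},\ H_{n-1}).$$

This list has the stated length and contains all pairs. We show by induction that no separated escape survives one pass. This is clear for $H_2$.

During each copy of $H_{n-1}$, one of the two sequences must stay at $n$. By separation it is the same sequence both times, say $p$. If $p$ left $n$ in the middle part, it could not return, so it stays there. The sequence $q$ cannot enter $n$, so it is constant in the middle part. One of the middle pairs then contains both, a contradiction. □

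## 6 Conclusions

The overlap allowed in [6] cannot be traded for time. For exact minimization without regularization, every prefixed sequence of nontrivial partitions fails on one fixed smooth function. Convexity rescues some cyclic Gauss–Seidel orders, but not the lexicographic one.

The objectives in our examples are not quadratic, and the starting points are specially chosen. We have not determined how many small overlapping working sets per iteration are needed when only the best block update is applied.

## Appendix A: Proofs of the main results

### Proof of Theorem 4.2

**Step 1: the function.** Let

$$\Omega=\{(p,q,c,d)\in N^4:\ p\notin\{q,c,d\}\}.$$

A *table* is a map $\Omega\to\{1,\dots,3n+2\}$. List all tables as $T_1,\dots,T_m$, and put $K=10(m+1)$. Fix three $C^\infty$ functions:

- $\varphi:\mathbb R\to\mathbb R$ is nondecreasing, with $\varphi(t)=0$ for $t\le0.5$ and $\varphi(t)=t$ for $t\ge0.6$;
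- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[0,1/4]$ and has support in $(-1/2,1/2)$;
- $\psi:\mathbb R^n\to[0,1]$ equals $1$ exactly at the origin and has support in $(-1/2,1/2)^n$.

For $r\ge1$, $i,j\in\{1,\dots,m\}$, $\omega=(p,q,c,d)\in\Omega$ and $x\in\mathbb R^n$, set

$$\theta=\tfrac34-iK^{-r}-jK^{-r-1}-x_p,\qquad z=x_pe_p+(\tfrac14+\theta)e_q+iK^{-r}e_c+jK^{-r-1}e_d,$$

$$w_{r,i,j,\omega}(x)=\chi(K^{r+1}\theta)\,\psi\big(K^{r+1}(x-z)\big).$$

Each $w_{r,i,j,\omega}$ is smooth and has compact support. Define

$$f(x)=-\sum_{\ell\in N}\varphi(x_\ell)+h(x),\qquad h=-\sum_{r\ge1}\eta_r\sum_{i,j,\omega}T_i(\omega)\,w_{r,i,j,\omega}.$$

Choose the numbers $\eta_r>0$ so small that the series and each of its differentiated series converge uniformly, and

$$|h|<1/20,\qquad\|\nabla h\|_\infty\le1/4,\qquad(3n+2)\eta_r<K^{-r}.\tag{3}$$

The function $f$ is smooth and depends only on $n$.

**Step 2: the subproblems.** Fix digits $i_1,i_2,\ldots\in\{1,\dots,m\}$, to be specified in Step 4. Put

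$$\varepsilon_r=i_rK^{-r},\qquad\tau_r=\sum_{\ell\ge r}\varepsilon_\ell,\qquad\mu_r=\tfrac34-\tau_r.$$

Then $0<\tau_r\le K^{1-r}/10$, so $0.65\le\mu_r<0.75$. Also $\mu_{r+1}=\mu_r+\varepsilon_r$. Define points of $\Delta$ by

$$Z_r(p,q,c,d)=\mu_re_p+(\tfrac14+\tau_{r+2})e_q+\varepsilon_re_c+\varepsilon_{r+1}e_d.$$

The factor $\chi$ in $w_{r,i,j,\omega}$ vanishes unless $3/4-x_p$ lies in the open interval of length $K^{-r-1}$ centered at $iK^{-r}+jK^{-r-1}$. For fixed $r$, these intervals are disjoint and lie in $(K^{-r},(m+1)K^{-r})$. Hence all of them are disjoint subsets of $(0,1/10)$. For $x\in\Delta$ with $x_p=\mu_r$, we therefore have

$$f(x)=-\mu_r-\eta_r\sum_{\omega=(p,\cdot,\cdot,\cdot)}T_{i_r}(\omega)\,\psi\big(K^{r+1}(x-Z_r(\omega))\big).\tag{4}$$

The eight subset sums of $1/4+\tau_{r+2}$, $\varepsilon_r$, $\varepsilon_{r+1}$ differ pairwise by at least $K^{-r-1}$. So the terms in (4) have disjoint supports, and

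$$f(Z_r(\omega))=-\mu_r-\eta_rT_{i_r}(\omega).\tag{5}$$

Consider the minimization of $f$ on $\mathcal F_W(Z_r(\omega))$, where $\omega=(p,q,c,d)$.

*Rule A. If $p\notin W$, let $\omega'$ range over the tuples obtained by moving, within $W$, those of $q,c,d$ that lie in $W$. The minimizers are the points $Z_r(\omega')$ with the largest value of $T_{i_r}(\omega')$.*

Indeed, (4) holds on the feasible set of the subproblem. Any other center $Z_r(p,\cdot,\cdot,\cdot)$ differs from $Z_r(\omega)$ by at least $K^{-r-1}$ in a coordinate outside $W$. Its term therefore vanishes on this set.

*Rule B. If $p\in W$, every minimizer puts the whole mass of $W$ on one index.*

Let this mass be $\mu\ge0.65$. A point that puts it on one index has $f\le-\mu$. A feasible point with all coordinates below $0.6$ has $f>-0.65$, by (3). Finally, suppose that $0.6\le y_i<\mu$ for some $i\in W$. Moving the rest of the mass of $W$ to $i$ decreases $f$ by at least $(\mu-y_i)/2$, again by (3).

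**Step 3: stages and routes.** Fix a proper schedule and an escape $(p_k,q_k)$. Let $\pi_0$ be the partition into singletons. Write $[X]_k$ for the union of the blocks of $\pi_k$ that meet $X$.

We divide time into stages $r=1,2,\dots$, starting at times $s_r$, with $s_1=0$. Consider stage $r$ and write $s=s_r$. Let $U_r$ and $V_r$ be the distinct blocks of $\pi_s$ that contain $p_s$ and $q_s$. Define

$$Q_s=V_r,\quad Q_k=[Q_{k-1}]_k,\qquad P_s=U_r,\quad P_k=[P_{k-1}]_k\setminus Q_k.$$

The sets $P_k$ and $Q_k$ are disjoint unions of blocks of $\pi_k$, and $q_k\in Q_k$. Let $s'=s_{r+1}$ be the first $k>s$ with $p_k\in Q_k$, and assume for now that it exists. Then

$$p_k\in P_k\ \ (s\le k<s'),\qquad U_{r+1}\cap Q_{s'-1}\ne\emptyset,\qquad V_{r+1}\subseteq Q_{s'}.$$

Let $X$ stand for $P$ or $Q$. A *route in $X$* is a sequence $\xi_s,\dots,\xi_t$ with $\xi_k\in X_k$ such that, for $k>s$:

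- $\xi_{k-1}$ and $\xi_k$ lie in the same block of $\pi_k$;
- $\xi_k\ne\xi_{k-1}$ only if $\xi_k\notin X_s\cup\dots\cup X_{k-1}$.

Every index in $X_t$ ends a route at time $t$, by induction on $t$. If the index lies in $X_{t-1}$, extend its route by staying there. Otherwise it lies in no earlier $X_k$, because the sets $Q_k$ increase and an index leaves $P$ only by entering $Q$. Its block meets $X_{t-1}$, so a route can be extended to it.

Number the distinct indices on a route $1,2,\dots$ in the order of their visits, and give all other indices the number $0$. Call this numbering $\rho_\xi$. The block of $\xi_k$ lies in $X_k$, while indices first visited after time $k$ lie outside $X_k$. Hence

$$\xi_k\text{ is the unique maximizer of }\rho_\xi\text{ on its block of }\pi_k.\tag{6}$$

Moreover, the only index of the route in $X_s$ is $\xi_s$.

We select three routes in stage $r$.

- The route $\alpha$ runs in $P$ and ends at $p_{s'-1}$ at time $s'-1$.
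- The route $\gamma$ runs in $Q$ and ends in $U_{r+1}$ at time $s'-1$. Call its first index $c_r\in V_r$.
- For each $v\in V_{r+1}$, fix a route in $Q$ that ends at $v$ at time $s'$, and let $\Phi_r(v)\in V_r$ be its first index. By König's lemma there are $v_r\in V_r$ with $v_r=\Phi_r(v_{r+1})$ for all $r$. Let $\beta$ be the chosen route from $v_r$ to $v_{r+1}$.

If $s'$ does not exist, stage $r$ is the last one. The sets $Q_k$ are constant from some time $t$ on, so $p_t\in P_k$ for all $k\ge t$. Let $\alpha$ follow a route to $p_t$ and stay there. Let $\beta$ and $\gamma$ stay at $q_s$, and put $v_r=c_r=v_{r+1}=c_{r+1}=q_s$. The maps $\Phi$ determine $v_{r-1},\dots,v_1$, and (6) holds for all $k\ge s$.

**Step 4: the starting point.** For stage $r$, define

$$G(q,d)=\begin{cases}n+1&\text{if }(q,d)=(v_{r+1},c_{r+1}),\\ \rho_\beta(q)&\text{if }q=d\text{ and }(q,d)\ne(v_{r+1},c_{r+1}),\\0&\text{otherwise.}\end{cases}$$

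We call $(v_{r+1},c_{r+1})$ the *target*. Choose the digit $i_r$ so that

$$T_{i_r}(p,q,c,d)=1+\rho_\alpha(p)+\rho_\gamma(c)+G(q,d).\tag{7}$$

If there is a last stage, set all later digits to $1$. The routes do not depend on the digits, so this definition is not circular. Let $x^0=Z_1(p_0,q_0,q_0,q_0)$.

**Step 5: the run.** We prove by induction that, in stage $r$,

$$x^k=Z_r(\alpha_k,q,\gamma_k,d)\qquad(s\le k<s'),$$

where $q,d\in Q_k$, the pair $(q,d)$ is either $(\beta_k,\beta_k)$ or the target, and $(q,d)=(v_r,v_r)$ at $k=s$. We verify (i) and (ii) along the way.

*An iteration with $s<k<s'$.* The block of $\alpha_{k-1}$ lies in $P_k$, so it contains none of the other three masses. By Rule B, (5) and (6), its unique minimizer moves the large mass to $\alpha_k$.

Rule A applies to the other blocks. The entry $c$ moves to $\gamma_k$. If $(q,d)$ is at the target, it stays there. Otherwise both entries lie in the block of $\beta_k$. They move to the target if this block contains both target indices, and to $(\beta_k,\beta_k)$ if it does not. All these choices are unique by (6) and (7).

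None of these changes decreases a summand of (7), and each summand is changed by at most one block. Hence (5) gives (2).

*The iteration $k=s'$.* Mark the routes and the function $G$ of stage $r+1$ with a prime. The current entries $q,d$ lie in $V_{r+1}$, which contains both target indices. By Rule A, they move to the target.

The block $U_{r+1}$ contains $\alpha_{s'-1}$ and $\gamma_{s'-1}$, so its mass is $\mu_r+\varepsilon_r=\mu_{r+1}$. By Rule B, its candidate minimizers are the points $Z_{r+1}(p,q,d,q)$ with $p\in U_{r+1}$. By (5)–(7), the unique best one has $p=\alpha'_{s'}$. All other blocks have mass zero. Consequently

$$x^{s'}=Z_{r+1}(\alpha'_{s'},v_{r+1},c_{r+1},v_{r+1}),$$

as required.

To check (2), first compare $x^{s'}$ with $Z_{r+1}(\alpha'_{s'},q,d,q)$. Since $d\in V_{r+1}$, (6) gives $\rho_{\gamma'}(d)\le\rho_{\gamma'}(c_{r+1})$. If $q\ne v_{r+1}$, then $q\in V_{r+1}$ is not on $\beta'$. In particular $q\ne v_{r+2}$, and so $G'(q,q)=0$. In all cases $G'(q,q)\le G'(v_{r+1},v_{r+1})$, and $x^{s'}$ is at least as good.

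The minimizers for the other blocks have the form $Z_r(\omega)$. By (3) and (5), their values exceed $-\mu_{r+1}$, which exceeds $f(x^{s'})$. This completes the induction and proves (i) and (ii).

Finally, in stage $r$ we have $f(x^k)>-\mu_{r+1}>-3/4$, whereas $f(e_1)\le-1$. Every limit point $\bar x$ has indices $p\ne q$ with $\bar x_p\ge0.65$ and $1/4\le\bar x_q\le0.35$. The direction $e_p-e_q$ is feasible there, and (3) gives

$$\nabla f(\bar x)^T(e_p-e_q)\le-1+\tfrac12<0.$$

This proves (iii). □

### Proof of Theorem 5.2

We need an interpolation lemma. Prescribing iterates and then fitting a smooth convex function to them is the approach of [2]. The version below uses the standard regularized maximum.

**Lemma A.1** *Let $z^j\in[0,1]^n$, $g^j\in\mathbb R^n$ and $\delta_j>0$, for $j\ge1$, satisfy*

$$(g^j)^T(z-z^j)\le-\delta_j\qquad\text{for all }z\in\{0,z^{j+1},z^{j+2},\dots\}.$$

*Then there is a convex $h\in C^\infty(\mathbb R^n)$ with $h\ge h(0)=0$ such that, for every $j$, $\nabla h(z^j)$ is a positive multiple of $g^j$ and $\nabla^2h(z^j)$ is positive definite.*

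*Proof* Put

$$\kappa_j(y)=3+\frac8{\delta_j}(g^j)^T(y-z^j)+\frac1n\|y-z^j\|^2.$$

Then $\kappa_j(z^j)=3$, while $\kappa_j\le-4$ at $0$ and at all later points. Let $\sigma$ be smooth and convex, with $\sigma(t)=0$ for $t\le-1$ and $\sigma(t)=t$ for $t\ge1$. The function $M(t,w)=w+\sigma(t-w)$ is convex and nondecreasing in each argument. For $w\in[0,1]$, it equals $w$ if $t\le-1$ and equals $t$ if $t\ge2$. Define

$$h_J=M\big(\kappa_1,\eta_1M(\kappa_2,\dots,\eta_{J-1}M(\kappa_J,0)\dots)\big).$$

These functions are convex and nonnegative, and they vanish at $0$.

Choose the numbers $\eta_J>0$ successively, subject to two requirements. First, $\eta_JM(\kappa_{J+1},1)\le1$ on $[-1,2]^n$. Second, all derivatives of $h_{J+1}-h_J$ of order at most $J$ are bounded by $2^{-J}$ on the ball of radius $J$. This is possible because $h_{J+1}$ depends smoothly on $(y,\eta_J)$ and equals $h_J$ at $\eta_J=0$.

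The limit $h$ is smooth and convex. On $[-1,2]^n$, the second argument of every $M$ lies in $[0,1]$. Hence $h=\eta_1\cdots\eta_{j-1}\kappa_j$ near $z^j$. □

**A nonoptimal limit point gives a separated escape.** Rescale the variables so that $a=e$. Let $L$ be the length of the list, and let $W_k$ be the working set of iteration $k$. Suppose that $f(x^k)$ decreases to a value $\bar f>\min_{\mathcal F}f$. By a diagonal argument, there are multiples $k_j\to\infty$ of $L$ such that $x^{k_j+t}\to\bar x^t$ for every $t\ge0$.

By Lemma 2.2, $\bar x^{t-1}$ is $W_t$-stationary. The point $\bar x^t$ lies in $\mathcal F_{W_t}(\bar x^{t-1})$ and has the same value $\bar f$. Convexity now gives $\nabla f(\bar x^{t-1})^T(\bar x^t-\bar x^{t-1})=0$. So $\nabla f(\bar x^{t-1})$ is a subgradient at $\bar x^t$, and all the points $\bar x^t$ have the same gradient $g$.

Both $\bar x^{t-1}$ and $\bar x^t$ minimize $g^Tx$ on $\mathcal F_{W_t}(\bar x^{t-1})$. Let $\lambda$ be an optimal multiplier of the equality constraint in this linear program. By complementary slackness, the two points agree wherever $g_i\ne\lambda$. Thus, for every value $\nu$, they have the same sum of coordinates over $\{i\in W_t:g_i=\nu\}$.

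Since $\bar x^0$ is not stationary, there are $p_0,q_0$ with $g_{p_0}<g_{q_0}$, $\bar x^0_{p_0}<u_{p_0}$ and $\bar x^0_{q_0}>l_{q_0}$. By the conservation of sums, we can successively choose $p_t$ in the block of $p_{t-1}$ with $g_{p_t}=g_{p_0}$ and $\bar x^t_{p_t}<u_{p_t}$. We choose $q_t$ in the same way. Stationarity on $W_t$ excludes $\{p_{t-1},q_{t-1}\}\subseteq W_t$. The two sequences form an escape, which is separated because $g_{p_0}\ne g_{q_0}$.

**A separated escape gives a counterexample.** Let $A$ be the set of indices visited by $(p_k)$, let $B=N\setminus A$, and put $b=|A|$. Substitute $y_i=1-x_i$ on $A$ and $y_i=x_i$ on $B$. The feasible set becomes

$$\Big\{y\in[0,1]^n:\ \sum_{i\in A}y_i=\sum_{i\in B}y_i\Big\}.$$

We again use stages, starting at time $0$, with $\pi_0$ and $[\,\cdot\,]_k$ as in Step 3. In stage $r$, which begins at time $s$, put

$$P_s=[\{p_s\}]_s\cap A,\quad P_k=[P_{k-1}]_k\cap A,\qquad Q_s=[\{q_s\}]_s\cap B,\quad Q_k=[Q_{k-1}]_k\cap B.$$

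These sets increase, with $p_k\in P_k$ and $q_k\in Q_k$. The next stage begins at the first $s'>s$ for which $W_{s'}$ meets both $P_{s'-1}$ and $Q_{s'-1}$. This time exists by PIP. Routes in $P$ and $Q$ exist by the same induction as in Step 3.

Let $\mu_r=1/2+2^{-r}$ and $\varepsilon_r=\mu_r-\mu_{r+1}$. Define $y^k$ for $s\le k<s'$ by moving four masses along routes that end at time $s'-1$:

- in $P$, a mass $\mu_{r+1}$ goes to $p_{s'-1}$ and a mass $\varepsilon_r$ goes to an index of $W_{s'}$;
- in $Q$, a mass $\mu_{r+1}$ goes to $q_{s'-1}$ and a mass $\varepsilon_r$ goes to an index of $W_{s'}$.

These points are feasible, and $y^k$ agrees with $y^{k-1}$ outside $W_k$. This also holds at $k=s'$: the two small masses disappear inside $W_{s'}$, and each large mass either is redistributed inside $W_{s'}$ or stays at an index outside it.

List the successive distinct points as $z^1,z^2,\dots$. If $k$ is the last time at which $y^k=z^j$, and $k$ lies in stage $r$, let $g^j$ be the indicator vector of $P_k\cup Q_k$. Then $(g^j)^Tz^j=2\mu_r$. At every later point of this stage, a mass of at least $\varepsilon_r$ lies outside $P_k\cup Q_k$, because routes move only to new indices. In later stages the total mass is at most $2\mu_r-2\varepsilon_r$. Hence Lemma A.1 applies with $\delta_j=\varepsilon_r$.

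Set $f(y)=e^Ty+h(y)$. Its minimum on the feasible set is $f(0)=0$, while $f(y^k)\ge1$. It remains to show that $y^k$ is the unique minimizer of the $k$th subproblem.

All components of $\nabla f(y^k)$ are positive. In the stage containing $k$, the set $W_k$ meets at most one of $P_k$ and $Q_k$. Let $d$ be a feasible direction at $y^k$ supported in $W_k$.

- If $W_k$ meets neither set, then $y^k$ vanishes on $W_k$, so $d\ge0$.
- If $W_k$ meets $P_k$, then $W_k\cap A\subseteq P_k$, so the gradient is constant on $W_k\cap A$. Also $y^k$ vanishes on $W_k\cap B$, so $d\ge0$ there and $\sum_{i\in A}d_i=\sum_{i\in B}d_i\ge0$.
- The case in which $W_k$ meets $Q_k$ is symmetric.

In all cases $\nabla f(y^k)^Td\ge0$. Since $f$ is convex and its Hessian at $y^k$ is positive definite, $y^k$ is the unique minimizer. □
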